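# The least nonconvex loss for errors-in-variables matrix regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting the least squares loss for noisy or missing matrix covariates makes it nonconvex. We ask how much of this nonconvexity a different surrogate for the Gram matrix can remove. With unlimited computation, all of it can be removed. In polynomial time, assuming the hardness of tensor PCA, none of it can. Precisely, let an efficient surrogate estimate the quadratic part of the loss on the nuclear norm ball at any polynomial rate. We prove that, at an isotropic design, its spectrum asymptotically dominates that of the usual unbiased surrogate in the convex order. This determines the unavoidable negative curvature at every sampling ratio and gives a sharp threshold for convexity. For $d\times d$ covariates with additive noise fraction $\rho$, an efficient convex surrogate exists above $d^2/(1-\sqrt\rho)^2$ observations and not below, although order $d$ observations suffice to recover a matrix of bounded rank. The lower bounds also hold when entries are missing with probability $\rho$.

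## 1 Introduction

Let $\Theta^*\in\mathbb R^{d\times d}$ be a low-rank matrix, measured through
$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad i=1,\dots,N,\tag{1}$$
where only a noisy or incomplete version $Z_i$ of each $X_i$ is observed. With $\theta=\operatorname{vec}(\Theta)$, the standard estimator solves
$$\min_{\|\Theta\|_*\le\omega}\ \mathcal L_N(\Theta)+\mathcal P_\lambda(\Theta),\qquad \mathcal L_N(\Theta)=\tfrac12\theta^\top\Gamma\theta-\hat\Upsilon^\top\theta .\tag{2}$$
Here $\mathcal P_\lambda$ is the nuclear norm, SCAD or MCP penalty on the singular values, and $(\Gamma,\hat\Upsilon)$ replace the unobserved second moments. Loh and Wainwright [16, 17] analysed the unbiased choice $\Gamma=\hat\Gamma$ in sparse regression, and Li and Wu [14, 15] brought it to model (1). Since $\hat\Gamma$ is indefinite in high dimensions, this approach needs a side constraint and a theory of stationary points.

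For sparse vectors the indefiniteness is avoidable. The CoCoLasso of Datta and Zou [5] projects $\hat\Gamma$ onto the positive semidefinite cone in the entrywise maximum norm. This is a semidefinite program, and it at most doubles the error. Wu, Zheng, Li and Zhang [23] use the same device for multi-response models. For low-rank matrices, however, the corresponding norm is the injective norm of a fourth-order tensor. The projection is still statistically sound (Proposition 1), but no efficient algorithm for it is known. This raises a question about the loss in [15]: *is any efficiently computable surrogate less nonconvex than $\hat\Gamma$?*

We show that the answer is no. Call a surrogate $\tilde\Gamma$ accurate if it estimates the quadratic part of the loss at each fixed point of the nuclear norm ball with error $d^{-\eta}$, for some $\eta>0$ and all design covariances in a given spectral range. Theorem 1 states that, if tensor PCA is hard, every efficient accurate surrogate satisfies
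$$d^{-2}\operatorname{tr}\varphi(\tilde\Gamma)\ \ge\ d^{-2}\operatorname{tr}\varphi(\hat\Gamma)-o_P(1)\quad\text{for all convex Lipschitz }\varphi\tag{3}$$
at an isotropic design. Thus neither the least eigenvalue of $\hat\Gamma$ nor the sum of its negative eigenvalues can be improved (Corollary 1). With additive noise, a convex loss can be computed only at sampling ratios where the unbiased loss is already convex (Corollary 2). Corollary 3 states the consequence for the recovery of $\Theta^*$.

Inequality (3) is a computational counterpart of the Lehmann–Scheffé theorem [13]. It is classical that exact unbiasedness can conflict with nonnegativity, as for variance components [12]. Here approximate unbiasedness on low-rank matrices causes no such conflict until the running time is restricted.

The closest proof technique is that of Nagda and Raghavendra [19], who build on Hirahara and Shimizu [7]. For planted clique, they subtract the low-degree part of an efficient statistic and apply a noise operator to the remainder. We use their idea in Lemma 8, for matrix-valued statistics of Gaussian data. We combine it with a low-rank spike whose moments imitate those of a Gaussian vector, and with a resolvent formula for a posterior second moment.

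Section 2 describes the model and the hardness condition. Section 3 proves (3), Section 4 derives the consequences for regression, and Section 5 concludes.

Throughout, $M=d^2$, and $d\times d$ matrices are identified with vectors in $\mathbb R^M$. The nuclear, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$, and $\|\cdot\|$ is the Euclidean norm. Limits are taken as $d\to\infty$. Constants $C,c$ may depend on every fixed parameter, but not on $d$. A sequence is *negligible* if it is $O(d^{-k})$ for every $k$.

## 2 Problem setup

### 2.1 Surrogate losses

Fix $0<a<b$. The $X_i$ are independent $\mathcal N(0,\Sigma_x)$ vectors, where $\Sigma_x$ is an unknown member of
$$\mathcal S=\{\Sigma:\ aI\preceq\Sigma\preceq bI\}.$$
The $\epsilon_i$ are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables. We consider the two corruptions of [15], each independent of all other variables.

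**(a) Additive noise.** Here $Z_i=X_i+W_i$ with $W_i\sim\mathcal N(0,\sigma_w^2I)$. Put $\rho=\sigma_w^2/(a+\sigma_w^2)$ and $p=1$.

**(b) Missing data.** Each entry of $X_i$ is replaced by zero with probability $\rho<1$. Put $p=1-\rho$.

Let $Z\in\mathbb R^{N\times M}$ have rows $Z_i^\top$. The unbiased choices are $\hat\Upsilon=Z^\top y/(pN)$ and, respectively,
$$\hat\Gamma=\frac{Z^\top Z}{N}-\sigma_w^2I,\qquad \hat\Gamma=\frac{Z^\top Z-\rho\operatorname{diag}(Z^\top Z)}{p^2N}.$$
We assume that $N=N(d)\ge d$ is computable in polynomial time and that
$$N/M\to\alpha\in[0,\infty).$$
The high-dimensional regime of [15] is $\alpha=0$.

**Definition 1.** A *surrogate* is a symmetric $M\times M$ matrix $\tilde\Gamma$ determined by $Z$ and by independent randomness. It may use $a,b,\sigma_w,\rho$. It is *efficient* if it is computed in time polynomial in $d$.

We use the idealized model customary in Gaussian average-case reductions. Algorithms handle real numbers, draw Gaussian variables and perform standard matrix factorizations exactly.

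**Definition 2.** Let
$$\mathcal R_*(\tilde\Gamma)=\sup_{\Sigma_x\in\mathcal S}\ \sup_{\|\Theta\|_*\le1}\mathbb E\,|\theta^\top(\tilde\Gamma-\Sigma_x)\theta|,$$
and define $\mathcal R_{\rm F}(\tilde\Gamma)$ in the same way with the Frobenius ball. A surrogate is *accurate* if $\mathcal R_*(\tilde\Gamma)\le d^{-\eta}$ for some $\eta>0$ and all large $d$.

The supremum over $\Theta$ is outside the expectation, so no uniform deviation bound is required. For unit vectors $\theta,\theta'$, the variable $\theta^\top(\hat\Gamma-\Sigma_x)\theta'$ is an average of $N$ independent centred variables of bounded sub-exponential norm. Hence
$$\mathcal R_*(\hat\Gamma)\le\mathcal R_{\rm F}(\hat\Gamma)\le C/\sqrt N.\tag{4}$$

### 2.2 Hardness condition

**Assumption 1 (tensor PCA).** Let $G\in(\mathbb R^d)^{\otimes4}$ have independent standard Gaussian entries, and let $u_1,\dots,u_4$ be independent uniform unit vectors. For each $\delta>0$, every randomized polynomial-time test of
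$$T=G\qquad\text{against}\qquad T=d^{1-\delta}\,u_1\otimes u_2\otimes u_3\otimes u_4+G$$
has error probabilities whose sum has a positive lower limit.

This is the usual conjecture for the asymmetric version of the model of Montanari and Richard [18]. Evidence for the threshold includes sum-of-squares and low-degree lower bounds [8, 11] and reductions from hypergraph planted clique [3].

Three general facts will be needed. The first two are classical; see [9, Chapter 5] and [1, Chapters 3 and 5]. For a standard Gaussian vector $G$, write
$$\mathcal U_\gamma F(x)=\mathbb EF(\gamma x+\sqrt{1-\gamma^2}\,G).$$

**Lemma 1.** The operator $\mathcal U_\gamma$ multiplies the Hermite component of degree $k$ by $\gamma^k$. If $1<q'\le q$ and $\gamma^2\le(q'-1)/(q-1)$, then $\|\mathcal U_\gamma F\|_{L^q}\le\|F\|_{L^{q'}}$.

**Lemma 2.** Let $A\in\mathbb R^{N\times M}$ have i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment, and let $\alpha>0$. In probability, the spectral distribution of $A^\top A/N$ converges to the Marchenko–Pastur law $\mu_\alpha$, and its extreme eigenvalues converge to the endpoints of the support. These are $(1+\alpha^{-1/2})^2$ and
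$$x_\alpha=(1-\alpha^{-1/2})^2\ \text{ if }\alpha>1,\qquad x_\alpha=0\ \text{ if }\alpha\le1 .$$
The law $\mu_\alpha$ has mean one, and has mass $1-\alpha$ at zero when $\alpha<1$.

The third fact is an iterated noncommutative Khintchine inequality [6, 2]. We prove the form that we use. Define the Hermite tensors by
$$e^{\langle h,G\rangle-\|h\|^2/2}=\sum_k\frac1{k!}\langle h^{\otimes k},\mathrm{He}_k(G)\rangle .$$

**Lemma 3.** Let $\Lambda$ be the $M\times M$ matrix with entries $\Lambda_{xy}=\sum_{i_1,\dots,i_k}A_{x,y,i_1,\dots,i_k}\mathrm{He}_k(G)_{i_1,\dots,i_k}$. For $J\subseteq\{1,\dots,k\}$, let $A_J$ be the matrix formed from $A$ with row index $(x,i_J)$ and column index $(y,i_{J^c})$. If $\|A_J\|_{\rm op}\le\sigma$ for all $J$, then
$$\mathbb E\|\Lambda\|_{\rm op}\le C_k\,\sigma(\log M)^{k/2}.$$

*Proof.* Let $\partial_i^*=G_i-\partial_i$ be the Gaussian adjoint of $\partial_i$. By Wick's formula, multiplication by $\mathrm{He}_k(G)_{i_1,\dots,i_k}$ is the operator $\sum_J\prod_{s\in J}\partial^*_{i_s}\prod_{s\notin J}\partial_{i_s}$. A vector-valued polynomial $F$ of degree at most $n$ satisfies $\|\nabla^jF\|_{L^2}\le n^{j/2}\|F\|_{L^2}$. For two such polynomials,
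$$\mathbb E\langle F',\Lambda F\rangle=\sum_J\mathbb E\langle\nabla^{|J|}F',A_J\nabla^{k-|J|}F\rangle\le2^k\sigma n^{k/2}\|F'\|_{L^2}\|F\|_{L^2}.$$
Thus $\|\Lambda F\|_{L^2}\le2^k\sigma n^{k/2}\|F\|_{L^2}$ when $\deg F\le n-k$, and likewise for $\Lambda^\top$. Applying this $2q$ times to each standard basis vector gives
$$\mathbb E\|\Lambda\|_{\rm op}^{4q}\le\mathbb E\|(\Lambda^\top\Lambda)^q\|_{\rm F}^2\le M\big(2^k\sigma(2qk)^{k/2}\big)^{4q}.$$
Take $q=\lceil\log M\rceil$. ∎

## 3 Main results

We examine a surrogate under small spiked perturbations of $aI$. Accuracy along a Gaussian spike constrains its spectrum (Lemmas 4 and 5), but Definition 2 only provides accuracy along low-rank spikes. Lemmas 6–8 show that an efficient surrogate responds to the two kinds of spike in the same way.

Until Theorem 1, assume that $\alpha>0$ and fix $\eta\in(0,1]$. Let
$$Y=\sqrt\beta\,\xi v^\top+G\in\mathbb R^{N\times M},$$
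where $\xi\in\mathbb R^N$ and $G$ are standard Gaussian and $v\in\mathbb R^M$ is random. Let $D_1,\dots,D_N$ be diagonal matrices with Bernoulli($p$) diagonal entries. All these variables are independent. Put
$$\bar Z_i=D_iY_i,\qquad Z_i=\sqrt{\frac{ap}{1-\rho}}\,\bar Z_i,\qquad S=\frac{\bar Z^\top\bar Z}{pN}.$$
In both models, conditionally on $v$, the $Z_i$ have the law of the observed covariates under
$$\Sigma_x=a\Big(I+\frac{p\beta}{1-\rho}vv^\top\Big).\tag{5}$$
This matrix lies in $\mathcal S$ if $\|v\|^2\le2$ and $\beta$ is small.

Write $\mathbb P_0$ for the case $\beta=0$. Under $\mathbb P_0$ we have $\max_j|S_{jj}-1|=o_P(1)$, and therefore
$$\|\hat\Gamma-\ell(S)\|_{\rm op}=o_P(1),\qquad \ell(x):=\frac{a(x-\rho)}{1-\rho}.\tag{6}$$
This also holds for $\alpha=0$, since $N\ge d$. Set $L_0=(1+\alpha^{-1/2})^2+1$, so that $\mathbb P_0(\|S\|_{\rm op}\le L_0)\to1$.

We use two laws for $v$. Under $\mathbb P^{\rm g}_\beta$, we take $v\sim\mathcal N(0,I/M)$.

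For the second law, let $m=\lfloor d^{\eta/4}\rfloor$ and $d'=m\lfloor d/m\rfloor$. Given unit vectors $u_1,u_2\in\mathbb R^d$, arrange their first $d'$ coordinates into matrices $U_1\in\mathbb R^{(d'/m)\times m}$ and $U_2\in\mathbb R^{m\times(d'/m)}$. The Kronecker product $U_1\otimes U_2$ is a fixed reordering of the leading $d'\times d'$ block of $u_1u_2^\top$. Let $\Pi$ be the permutation of matrix entries that performs this reordering and fixes the remaining entries. Under $\mathbb P_\beta^{\rm lr}$, we take
$$v=\operatorname{vec}(V),\qquad V=O_1\,\Pi(u_1u_2^\top)\,O_2^\top,$$
with independent uniform $u_1,u_2$ and Haar orthogonal $O_1,O_2$.

The matrix $\Pi(u_1u_2^\top)$ differs from the zero-padded $U_1\otimes U_2$ by a matrix of rank at most two, whose expected squared Frobenius norm is at most $2m/d$. The norm bound for Gaussian matrices gives $\mathbb E\|U_j\|_{\rm op}^2\le C(d/m+m)/d\le C/m$. Consequently,
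$$\|V\|_{\rm F}=1,\qquad\|V\|_*^2\le\operatorname{rank}(V)\le m^2+2,\qquad\mathbb E\|V\|_{\rm op}^2\le C/m^2.\tag{7}$$

**Lemma 4.** If $\beta\to0$, the total variation distance between the laws of $Y$ under $\mathbb P_\beta^{\rm g}$ and $\mathbb P_0$ tends to zero. Moreover, events for $Y$ that have negligible $\mathbb P_0$-probability have negligible $\mathbb P^{\rm g}_\beta$-probability.

*Proof.* Condition on $\|\xi\|^2\le2N$ and $\|v\|^2\le2$, which changes probabilities by at most $Ce^{-cM}$. The second moment of the resulting likelihood ratio is $\mathbb E\exp(\beta\langle\xi,\xi'\rangle\langle v,v'\rangle)$, where primes denote independent copies. By spherical symmetry, the two inner products are sub-Gaussian with variance proxies $4N$ and $4/M$. The second moment is therefore at most
$$\mathbb E\exp(2\beta^2\langle\xi,\xi'\rangle^2/M)\le(1-16\beta^2N/M)^{-1/2}\to1.$$
Both claims follow from the Cauchy–Schwarz inequality. ∎

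The posterior second moment of a Gaussian spike is close to a resolvent of $S$. Formulas of this kind are familiar from the spherical spin glass [10]. We need a quantitative one that allows missing entries. Put
$$f_\beta(x)=\Big(1+\frac NMp\beta-\frac NM\frac{p\beta}{1+p\beta}\,x\Big)^{-1}.$$

**Lemma 5.** Let $\mathcal F=\sigma(\bar Z,D_1,\dots,D_N)$ and $Q=\mathbb E_\beta^{\rm g}[vv^\top\mid\mathcal F]$. For all sufficiently small $\beta$,
$$\mathbb E_\beta^{\rm g}\big[\mathbf 1\{\|S\|_{\rm op}\le L_0\}\,\|MQ-f_\beta(S)\|_{\rm F}\big]\le C.$$

*Proof.* Let $q_i=v^\top D_iv$ and $s_i=\langle\bar Z_i,v\rangle$. The posterior density of $v$ is proportional to $e^{-\Phi}$, where
$$\Phi(v)=\frac M2\|v\|^2+\frac12\sum_i\Big[\log(1+\beta q_i)-\frac{\beta s_i^2}{1+\beta q_i}\Big].$$
This density has Gaussian tails, so integration by parts gives $\mathbb E[\nabla\Phi(v)v^\top\mid\mathcal F]=I$. Differentiating, we obtain
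$$M^{-1}\nabla\Phi(v)=f_\beta(S)^{-1}v+e_1+e_2,$$
where
$$e_1=\frac1M\sum_i(w_iD_iv-p\beta v),\qquad w_i=\frac{\beta}{1+\beta q_i}+\frac{\beta^2s_i^2}{(1+\beta q_i)^2},$$
$$e_2=\frac1M\sum_i\Big(\frac\beta{1+p\beta}-\frac\beta{1+\beta q_i}\Big)s_i\bar Z_i .$$

Given $(v,D_i)$, the variable $s_i$ is $\mathcal N(0,q_i(1+\beta q_i))$. Hence $w_i$ has conditional mean $\beta$ and conditional second moment at most $3\beta^2$. Given $v$, the summands of $e_1$ are thus independent and centred, and $\mathbb E\|e_1\|^2\le3\beta^2N/M^2$.

Next, $q_i$ is an average of $M$ independent variables with mean $p$ and bounded fourth moment, so $\mathbb E[(q_i-p)^2q_i]\le C/M$. On the event $\mathcal E=\{\|S\|_{\rm op}\le L_0\}$ we have $\|\bar Z\|_{\rm op}^2\le L_0N$. It follows that
$$\mathbb E[\mathbf 1_{\mathcal E}\|e_2\|^2]\le\frac{L_0N}{M^2}\sum_i\beta^4\,\mathbb E[(q_i-p)^2q_i]\le\frac CM .$$
With $e=e_1+e_2$ and $\varepsilon^2=\mathbb E[\|e\|^2\mid\mathcal F]$, we have shown that $\mathbb E[\mathbf 1_{\mathcal E}\varepsilon^2]\le C/M$.

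On $\mathcal E$ we have $\|f_\beta(S)\|_{\rm op}\le2$ for small $\beta$, and the integration by parts identity reads
$$MQ-f_\beta(S)=-Mf_\beta(S)\,\mathbb E[ev^\top\mid\mathcal F].$$
For every matrix $H$, $\mathbb E[e^\top Hv\mid\mathcal F]\le\varepsilon\|Q\|_{\rm op}^{1/2}\|H\|_{\rm F}$. Therefore
$$\|MQ-f_\beta(S)\|_{\rm F}\le2M\varepsilon\|Q\|_{\rm op}^{1/2}.$$
In particular $\|Q\|_{\rm op}\le2/M+2\varepsilon\|Q\|_{\rm op}^{1/2}$, which gives $\|Q\|_{\rm op}^{1/2}\le\sqrt{2/M}+2\varepsilon$. Substitute this into the last display and take expectations. ∎

We now compare the two spikes in each fixed degree. For $\bullet\in\{{\rm g},{\rm lr}\}$, define
$$\Lambda_k^\bullet(G)=\mathbb E^\bullet_{\xi,v}\big[vv^\top\langle(\xi v^\top)^{\otimes k},\mathrm{He}_k(G)\rangle\big].$$

**Lemma 6.** For each fixed $k$,
$$M\,\mathbb E\|\Lambda_k^{\rm lr}(G)-\Lambda_k^{\rm g}(G)\|_{\rm op}\le C_k(\log d)^{k/2}/m^2.$$

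*Proof.* Both matrices vanish for odd $k$, and both equal $I/M$ for $k=0$. Let $k=2l\ge2$ and $n=l+1$. For a perfect matching $\pi$ of tensor positions, let $\mathsf P_\pi$ be the tensor that equals one when all matched indices agree, and zero otherwise.

Both laws of $v$ are invariant under left and right orthogonal multiplication. The tensors $\mathsf P_\pi$ span the invariants of the orthogonal group (see [4]). Hence
$$\mathbb E^\bullet v^{\otimes2n}=M^{-n}\sum_{\pi_1,\pi_2}w^\bullet(\pi_1,\pi_2)\,\mathsf P_{\pi_1}\otimes\mathsf P_{\pi_2},\tag{8}$$
where $\pi_1$ acts on row indices and $\pi_2$ on column indices. By Wick's formula, $w^{\rm g}$ is the identity matrix.

For the low-rank law, contract (8) with $\mathsf P_{\sigma_1}\otimes\mathsf P_{\sigma_2}$. The right side becomes $(\mathsf Gw^{\rm lr}\mathsf G)(\sigma_1,\sigma_2)$, where $\mathsf G(\pi,\sigma)=d^{-n}\langle\mathsf P_\pi,\mathsf P_\sigma\rangle$ satisfies $\mathsf G=I+O(1/d)$. The left side is the expectation of a product with one factor $\operatorname{tr}(VV^\top)^j$ for each cycle of length $2j$ in $\sigma_1\cup\sigma_2$. By (7), this equals one if $\sigma_1=\sigma_2$ and is $O(m^{-2})$ otherwise. Thus $w^{\rm lr}-w^{\rm g}=O(m^{-2})$.

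Also $\mathbb E\xi^{\otimes k}=\sum_{\pi_0}\mathsf P_{\pi_0}$. It follows that $M(\Lambda_k^{\rm lr}-\Lambda_k^{\rm g})$ is a combination, with coefficients $O(m^{-2})$, of boundedly many matrices as in Lemma 3 with
$$A=M^{-l}\,\mathsf P_{\pi_0}\otimes\mathsf P_{\pi_1}\otimes\mathsf P_{\pi_2}.$$

It remains to bound $\|A_J\|_{\rm op}$. When a matching tensor in dimension $s$ is flattened into a matrix, its operator norm is $s^{u/2}$, where $u$ counts the pairs lying entirely on one side.

If $|J|$ is even, each side holds an odd number of positions of $\pi_1$ and of $\pi_2$. Each of these matchings then has a crossing pair, and
$$\|A_J\|_{\rm op}\le M^{-l}N^{l/2}d^{\,l}=(N/M)^{l/2}.$$
If $|J|$ is odd, then $\pi_0$ has a crossing pair, and
$$\|A_J\|_{\rm op}\le M^{-l}N^{(l-1)/2}d^{\,l+1}=(N/M)^{(l-1)/2}.$$
Both bounds are $O(1)$, so Lemma 3 completes the proof. ∎

Assumption 1 enters only through the next lemma.

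**Lemma 7.** Suppose that Assumption 1 holds, and let $\beta=d^{-\delta}$ with $\delta>0$. Let $\phi(Y)\in\{0,1\}$ be a randomized polynomial-time test. If $\mathbb P_0(\phi=1)$ is negligible, then so is $\mathbb P_\beta^{\rm lr}(\phi=1)$.

*Proof.* Suppose instead that $\mathbb P_\beta^{\rm lr}(\phi=1)\ge d^{-k}$ for some $k$ and infinitely many $d$. We work along these $d$.

View a tensor $T$ as an $M\times M$ matrix, so that $h=u_1\otimes\dots\otimes u_4$ becomes $\operatorname{vec}(u_3u_4^\top)\operatorname{vec}(u_1u_2^\top)^\top$. Draw independent Haar matrices $O_1,\dots,O_4$, and let $R$ be the matrix of the orthogonal map
$$W\mapsto O_1\Pi(O_3WO_4^\top)O_2^\top .$$
Draw standard Gaussian $\Xi,G'\in\mathbb R^{N\times M}$. Put $L=2(\sqrt N+\sqrt M)$ and $J=\Xi/L$, and define
$$\Psi(T)=JTR^\top+(I-JJ^\top)^{1/2}G'.$$
If $\|J\|_{\rm op}>1$, an event of probability at most $e^{-M/2}$, set $\Psi(T)=G'$ instead.

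Then $\Psi(G)$ is standard Gaussian. Let $\kappa=L\sqrt\beta$. For every fixed $h$ with unit factors, the law of $\Psi(\kappa h+G)$ is within $e^{-M/2}$, in total variation, of the law of $Y$ under $\mathbb P_\beta^{\rm lr}$. Define $\psi(T)=\mathbb P(\phi(\Psi(T))=1\mid T)$. Thus $\mathbb E\psi(G)$ is negligible, while
$$\pi:=\mathbb E\psi(\kappa h+G)\ge d^{-k}/2.$$

Let $\gamma=\kappa/d^{1-\delta/4}=O(d^{-\delta/4})$. If $T=d^{1-\delta/4}h+G$, then $\mathcal U_\gamma\psi(T)=\mathcal U_\gamma\psi_h(G)$, where $\psi_h=\psi(\kappa h+\cdot)$. This variable has mean $\pi$. Since $0\le\psi\le1$ and $\gamma^2\log(1/\pi)\to0$, Lemma 1 bounds its second moment by
$$\|\psi_h\|_{L^{1+\gamma^2}}^2\le\pi^{2/(1+\gamma^2)}=(1+o(1))\pi^2.$$
Hence $\mathcal U_\gamma\psi(T)=(1+o_P(1))\pi$, uniformly in $h$. If $T=G$, Markov's inequality gives $\mathcal U_\gamma\psi(T)=o_P(d^{-k})$.

Estimate $\mathcal U_\gamma\psi(T)$ from $d^{2k+1}$ independent simulations, and reject when the estimate exceeds $d^{-k}/4$. Both error probabilities tend to zero along our sequence of $d$, which contradicts Assumption 1. ∎

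**Lemma 8.** Suppose that Assumption 1 holds, and let $\beta=cd^{-\delta}$ with $c,\delta>0$. Let $B(Y)$ be a symmetric $M\times M$ matrix computed in randomized polynomial time, with $\|B\|_*\le L_1M$ for every input and a constant $L_1$. Then, for large $d$,
$$\big|\mathbb E^{\rm lr}_\beta[v^\top Bv]-\mathbb E^{\rm g}_\beta[v^\top Bv]\big|\le(\log d)^C\,d^{-\eta/2}.$$

*Proof.* Let $\bar B(Y)$ be the average of $B$ over its internal randomness, with Hermite components $\bar B_k$. Put $\beta_0=d^{-\delta/2}$ and $\gamma=\sqrt{\beta/\beta_0}=O(d^{-\delta/4})$. Choose an integer $k_0\ge16/\delta$ and set
$$H=\mathcal U_\gamma\Big(\bar B-\sum_{k\le k_0}\bar B_k\Big).$$
Replacing $Y$ by $\gamma Y+\sqrt{1-\gamma^2}\,G'$ changes the spike strength from $\beta_0$ to $\beta$. Hence, for either law of $v$,
$$\mathbb E_\beta^\bullet[v^\top Bv]=\sum_{k\le k_0}\mathbb E_\beta^\bullet[v^\top\bar B_kv]+\mathbb E^\bullet_{\beta_0}[v^\top Hv].\tag{9}$$

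We first bound the last term. Fix $q\ge2$. Minkowski's inequality and Lemma 1, applied to each entry, give under $\mathbb P_0$
$$\big\|\,\|H\|_{\rm F}\big\|_{L^q}\le(\gamma\sqrt{q-1})^{k_0+1}L_1M\le C_qd^{-2}$$
for large $d$. As $q$ is arbitrary, $\mathbb P_0(\|H\|_{\rm F}>1/d)$ is negligible. By Lemma 4, the same is true under $\mathbb P_{\beta_0}^{\rm g}$.

To treat $\mathbb P_{\beta_0}^{\rm lr}$, we approximate $H$ efficiently. The entries of $\mathcal U_\gamma\bar B(Y)$, and the polynomially many Hermite coefficients of $\bar B$ of degree at most $k_0$, are means of efficiently sampled variables with polynomially bounded variance. Medians of sample means estimate them to any inverse polynomial precision, with negligible failure probability. Except with negligible probability, all entries of $Y$ are at most $d$ in absolute value, and then the Hermite polynomials involved are polynomially bounded at $Y$.

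We thus obtain in polynomial time a matrix $\hat H$ with $\|\hat H-H\|_{\rm F}\le1/d$, except with negligible probability under both $\mathbb P_0$ and $\mathbb P_{\beta_0}^{\rm lr}$. Lemma 7, applied to the test $\mathbf 1\{\|\hat H\|_{\rm F}>2/d\}$, shows that $\mathbb P^{\rm lr}_{\beta_0}(\|H\|_{\rm F}>3/d)$ is negligible.

We always have $\|H(Y)\|_{\rm F}\le d^C(1+\|Y\|_{\rm F})^{k_0}$. By the Cauchy–Schwarz inequality, the exceptional events contribute negligibly to the last term of (9). That term is therefore $O(1/d)$ for both laws.

For the other terms, the Gaussian shift formula and orthogonality give
$$\mathbb E^\bullet_\beta[v^\top\bar B_kv]=\frac{\beta^{k/2}}{k!}\,\mathbb E\langle\bar B(G),\Lambda_k^\bullet(G)\rangle .$$
Since $\|\bar B\|_*\le L_1M$, Lemma 6 bounds the difference between the two laws by $C(\log d)^{k/2}/m^2$. Summing over $k\le k_0$ finishes the proof. ∎

The remaining results of this section hold under either of the following conditions.

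- **(A)** Assumption 1 holds, and $\tilde\Gamma$ is efficient and accurate.
- **(B)** $\tilde\Gamma$ is any surrogate with $\mathcal R_{\rm F}(\tilde\Gamma)\le d^{-\eta}$ for some $\eta>0$ and all large $d$.

In both cases we may take $\eta\le1$, and we use this $\eta$ in the constructions above.

**Lemma 9.** Assume (A) or (B), and put $E=\tilde\Gamma-\hat\Gamma$. Under $\mathbb P_0$ we have $\operatorname{tr}E=o_P(M)$. Moreover, for every constant $L_1$ and every continuous function $g$,
$$\mathbf 1\{\|E\|_*\le L_1M\}\,\operatorname{tr}\big(Eg(S)\big)=o_P(M).$$

*Proof.* By (4), $\mathbb E|\theta^\top E\theta|\le Cd^{-\eta}\|\Theta\|_*^2$ for all $\Sigma_x\in\mathcal S$. Summing over the standard basis proves the first claim.

By polarization, $\mathbb E_0|\theta^\top E\theta'|\le Cd^{-\eta}$ for $\theta,\theta'$ in the nuclear unit ball. Take $\Theta=z_1z_2^\top/d$ and $\Theta'=z_3z_4^\top/d$ with independent random sign vectors $z_j$. The $L^1$ and $L^2$ norms of a polynomial of degree four in independent signs are comparable [21, Chapter 9]. Hence $\mathbb E_0\|E\|_{\rm F}\le CMd^{-\eta}$. It therefore suffices to work on
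$$\mathcal G=\{\|S\|_{\rm op}\le L_0,\ \ \|E\|_*\le L_1M,\ \ \|E\|_{\rm F}\le Md^{-\eta/2}\}.$$
By the Weierstrass theorem on $[0,L_0]$, it also suffices to treat $g(x)=x^K$ for each fixed $K\ge0$.

Put $\tau=d^{-\eta/(4K+4)}$. For $j=1,\dots,K+1$, define
$$\beta_j=j\tau,\qquad e_j=M^{-1}\operatorname{tr}\big(Ef_{\beta_j}(S)\big),\qquad B_j=\mathbf 1_{\mathcal G}\operatorname{sign}(e_j)\,E.$$
The matrix $B_j$ depends only on $\mathcal F$ and independent randomness, and $\|B_j\|_{\rm F}\le Md^{-\eta/2}$. Lemma 5 gives
$$\mathbb E^{\rm g}_{\beta_j}[v^\top B_jv]=\mathbb E^{\rm g}_{\beta_j}\operatorname{tr}(B_jQ)=\mathbb E^{\rm g}_{\beta_j}[\mathbf 1_{\mathcal G}|e_j|]+O(d^{-\eta/2}).\tag{10}$$

Under (A), conditioning on $v$ and using (5) and (7), we find
$$|\mathbb E_{\beta_j}^{\rm lr}[v^\top B_jv]|\le\mathbb E_{\beta_j}^{\rm lr}|v^\top Ev|\le C(m^2+2)d^{-\eta}\le Cd^{-\eta/2}.$$
If the masks $D_i$ are counted as internal randomness, $B_j$ is an efficient function of $Y$. By Lemma 8, the left side of (10) is at most $(\log d)^Cd^{-\eta/2}$.

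Under (B), the same bound holds directly. The event $\|v\|^2\le2$ contributes $O(d^{-\eta})$, by (4) and (5). Its complement contributes negligibly, because $|v^\top B_jv|\le L_1M\|v\|^2$.

In either case, Markov's inequality shows that $\mathbf 1_{\mathcal G}|e_j|\le d^{-\eta/4}=\tau^{K+1}$ with $\mathbb P_{\beta_j}^{\rm g}$-probability tending to one. By Lemma 4, these $K+1$ inequalities hold simultaneously with $\mathbb P_0$-probability tending to one.

Finally, write $f_{\beta_j}(x)=c_j/(1-t_j\tau x)$, where $c_j\to1$ and $t_j\to p\alpha j$. Expanding the geometric series on $\mathcal G$, we obtain
$$\sum_{k=0}^Kt_j^k\cdot\tau^kM^{-1}\operatorname{tr}(ES^k)=O(\tau^{K+1}),\qquad j=1,\dots,K+1.$$
The Vandermonde matrix $(t_j^k)$ converges to an invertible matrix. Hence $M^{-1}\operatorname{tr}(ES^K)=O(\tau)$, as required. ∎

**Theorem 1.** Let $N/M\to\alpha\in[0,\infty)$, in either the additive noise or the missing data model. Let $\tilde\Gamma$ satisfy (A) or (B). Then at $\Sigma_x=aI$, for every convex Lipschitz function $\varphi$,
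$$\frac1M\operatorname{tr}\varphi(\tilde\Gamma)\ \ge\ \frac1M\operatorname{tr}\varphi(\hat\Gamma)-o_P(1).$$

*Proof.* By mollification, we may assume that $\varphi$ is continuously differentiable. Suppose first that $\alpha>0$.

If $\varphi$ is affine, the claim follows from $\operatorname{tr}E=o_P(M)$. Otherwise $\varphi(x)\ge c_1x+c_2|x|-c_3$ for some constants with $c_2>0$. On the event $\|E\|_*>L_1M$, this gives
$$M^{-1}\operatorname{tr}\varphi(\tilde\Gamma)\ge c_1M^{-1}\operatorname{tr}\tilde\Gamma+c_2(L_1-\|\hat\Gamma\|_{\rm op})-c_3.$$
With probability tending to one, $\|\hat\Gamma\|_{\rm op}$ and $M^{-1}|\operatorname{tr}\tilde\Gamma|$ are bounded by a constant. For a large enough fixed $L_1$, the right side then exceeds $M^{-1}\operatorname{tr}\varphi(\hat\Gamma)$.

On the event $\|E\|_*\le L_1M$, take an orthonormal eigenbasis $(z_i)$ of $S$. Jensen's inequality and the tangent inequality for $\varphi$ give
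$$\operatorname{tr}\varphi(\tilde\Gamma)\ge\sum_i\varphi(z_i^\top\tilde\Gamma z_i)\ge\operatorname{tr}\varphi(\ell(S))+\operatorname{tr}\big[\varphi'(\ell(S))(\tilde\Gamma-\ell(S))\big].$$
By (6) and Lemma 9 with $g=\varphi'\circ\ell$, the right side is $\operatorname{tr}\varphi(\hat\Gamma)+o_P(M)$.

Now let $\alpha=0$ and put $\psi=\varphi\circ\ell$. For a rational $\alpha'\in(0,1)$, regard $\tilde\Gamma$ as a surrogate that receives $\lceil\alpha'M\rceil$ observations and uses only the first $N$. The case already proved, Lemma 2 and Jensen's inequality give
$$M^{-1}\operatorname{tr}\varphi(\tilde\Gamma)+o_P(1)\ge\int\psi\,d\mu_{\alpha'}\ge(1-\alpha')\psi(0)+\alpha'\psi(1/\alpha').$$
As $\alpha'\to0$, the right side tends to $\psi(0)+\psi'(\infty)$. On the other hand, $\psi(x)\le\psi(0)+\psi'(\infty)x$ for $x\ge0$, and $M^{-1}\operatorname{tr}S\to1$ in probability. By (6),
$$M^{-1}\operatorname{tr}\varphi(\hat\Gamma)\le\psi(0)+\psi'(\infty)+o_P(1),$$
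which completes the proof. ∎

**Remark 1.** (i) The proof uses accuracy only at the covariances (5), which are within $o(1)$ of $aI$. Knowing in advance that $\Sigma_x$ is very well conditioned therefore does not help.

(ii) Case (B) is unconditional. With additive noise it covers every accurate surrogate that is equivariant under rotations of $\mathbb R^M$, since then $\mathcal R_{\rm F}=\mathcal R_*$. This includes all rules that clip or shrink the eigenvalues of $\hat\Gamma$.

(iii) The theorem allows clean data, $\rho=0$. It then says that no efficient accurate estimator of $\Sigma_x$ has a less dispersed spectrum at $aI$ than the sample covariance matrix.

## 4 Consequences for errors-in-variables matrix regression

We first check that efficiency cannot be dropped from (A). Let
$$\|\Gamma\|_{\rm inj}=\sup_{\|\Theta\|_*,\|\Theta'\|_*\le1}|\theta^\top\Gamma\theta'|,\qquad\check\Gamma\in\arg\min_{\Gamma\succeq0}\|\Gamma-\hat\Gamma\|_{\rm inj}.$$
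The following benchmark combines the projection argument of [5] with the standard analysis of [17, 20].

**Proposition 1.** Let $\Gamma\in\{\hat\Gamma,\check\Gamma\}$. Uniformly over $\Sigma_x\in\mathcal S$,
$$\mathbb E\|\Gamma-\Sigma_x\|_{\rm inj}\le C\sqrt{d/N}.$$
Suppose further that $\operatorname{rank}(\Theta^*)\le r$, $\|\Theta^*\|_*\le\omega$, $\mathcal P_\lambda=\lambda\|\cdot\|_*$ and $\lambda\ge C(\omega+\sigma_\epsilon)\sqrt{d/N}$. With probability at least $1-2e^{-d}$, every stationary point $\tilde\Theta$ of (2) satisfies
$$\|\tilde\Theta-\Theta^*\|_{\rm F}\le3\sqrt r\,\lambda/a,\qquad\|\tilde\Theta-\Theta^*\|_*\le12r\lambda/a.$$

*Proof.* The injective norm is the maximum of a multilinear form over four unit spheres of $\mathbb R^d$. Bernstein's inequality on $1/8$-nets [22] gives, with probability at least $1-e^{-u}$,
$$\|\hat\Gamma-\Sigma_x\|_{\rm inj}\le C\Big(\sqrt{\frac{d+u}N}+\frac{d+u}N\Big).$$
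Since $\Sigma_x\succeq0$, we have $\|\check\Gamma-\Sigma_x\|_{\rm inj}\le2\|\hat\Gamma-\Sigma_x\|_{\rm inj}$. This proves the first claim. The same argument with two spheres gives, with probability at least $1-e^{-d}$,
$$\|\hat\Upsilon-\Sigma_x\theta^*\|_{\rm op}\le C(\omega+\sigma_\epsilon)\sqrt{d/N}.$$

Let $\Delta=\tilde\Theta-\Theta^*$, so that $\|\Delta\|_*\le2\omega$. Take $u=d$. On both events, stationarity and the choice of $\lambda$ yield
$$a\|\Delta\|_{\rm F}^2\le\tfrac\lambda2\|\Delta\|_*+\lambda(\|\Theta^*\|_*-\|\tilde\Theta\|_*).$$
Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the projection onto matrices whose row and column spaces are orthogonal to those of $\Theta^*$. By decomposability, the right side is at most $\frac\lambda2(3\|\Delta'\|_*-\|\Delta''\|_*)$. Both bounds now follow from $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_{\rm F}$. ∎

An accurate convex loss therefore exists as soon as $N\ge d^{1+c}$. For efficient surrogates, Theorem 1 gives the exact amount of negative curvature that must remain. Put
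$$\ell_\alpha=\ell(x_\alpha)=\frac{a(x_\alpha-\rho)}{1-\rho},\qquad x_0=0.$$

**Corollary 1.** Let $\tilde\Gamma$ satisfy (A) or (B). At $\Sigma_x=aI$,
$$\lambda_{\min}(\tilde\Gamma)\le\ell_\alpha+o_P(1),\qquad\lambda_{\min}(\hat\Gamma)=\ell_\alpha+o_P(1).$$
If $\alpha=0$, the absolute values of the negative eigenvalues of $\tilde\Gamma$ sum to at least $\big(\frac{a\rho}{1-\rho}-o_P(1)\big)M$. With additive noise, $\lambda_{\min}(\hat\Gamma)\ge\ell_\alpha-o_P(1)$ uniformly over $\Sigma_x\in\mathcal S$.

*Proof.* The limit of $\lambda_{\min}(\hat\Gamma)$ follows from (6) and Lemma 2, or from $\operatorname{rank}(S)=o(M)$ when $\alpha=0$. For $\varepsilon>0$, take $\varphi(x)=(\ell_\alpha+\varepsilon-x)_+$. Then $M^{-1}\operatorname{tr}\varphi(\hat\Gamma)$ has a positive limit. By Theorem 1, $\tilde\Gamma$ has an eigenvalue below $\ell_\alpha+\varepsilon$ with probability tending to one. The statement for $\alpha=0$ follows from $\varphi(x)=(-x)_+$.

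With additive noise and general $\Sigma_x$, we have
$$\hat\Gamma=\Sigma_z^{1/2}S_0\Sigma_z^{1/2}-\sigma_w^2I,$$
where $\Sigma_z=\Sigma_x+\sigma_w^2I$ and $S_0$ is a standard Gaussian sample covariance matrix. Hence $\hat\Gamma\succeq\ell(\lambda_{\min}(S_0))I$, and the last claim follows from Lemma 2. ∎

For additive noise and $N\ll d^2$, the negative eigenvalues of every efficient accurate surrogate thus total at least $(1-o_P(1))\sigma_w^2d^2$ in absolute value. This is the whole trace of the correction $\sigma_w^2I$.

The sign of $\ell_\alpha$ changes at
$$\alpha^*=(1-\sqrt\rho)^{-2}.$$

**Corollary 2.** Let $0<\rho<1$.

(i) If $\alpha<\alpha^*$ and Assumption 1 holds, then in both models every efficient accurate surrogate gives a nonconvex loss at $\Sigma_x=aI$, with probability tending to one.

(ii) If $\alpha>\alpha^*$, then with additive noise $\hat\Gamma\succ0$ with probability tending to one, uniformly over $\mathcal S$. The same holds with missing data if $b/a\le1+c(\alpha,\rho)$, for some $c(\alpha,\rho)>0$.

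*Proof.* Only the missing data case of (ii) is not contained in Corollary 1. Write $X_i=\Sigma_x^{1/2}g_i$ with standard Gaussian $g_i$. The rows of $Z/\sqrt a$ are
$$D_ig_i+D_i\big((\Sigma_x/a)^{1/2}-I\big)g_i.$$
The second terms are independent and centred, with sub-Gaussian norm at most $C(\sqrt{b/a}-1)$. By a net argument, they form a matrix of operator norm at most $C(\sqrt{b/a}-1)\sqrt N$ with probability tending to one. Here $C$ does not depend on $b$.

For $S'=Z^\top Z/(apN)$, Lemma 2 and Bernstein's inequality now give
$$\lambda_{\min}(S')^{1/2}\ge1-\alpha^{-1/2}-C(\sqrt{b/a}-1)-o_P(1),\qquad\max_jS'_{jj}\le b/a+o_P(1).$$
Since $\hat\Gamma=(a/p)(S'-\rho\operatorname{diag}S')$ and $(1-\alpha^{-1/2})^2>\rho$, the claim follows when $b/a$ is close to one. ∎

Accuracy in the sense of Definition 2 is also necessary for the usual recovery guarantees.

**Corollary 3.** Suppose that Assumption 1 holds, $0<\rho<1$ and $\alpha<\alpha^*$. Use an efficient surrogate $\tilde\Gamma\succeq0$ in (2), with $\omega\ge2$ and the nuclear norm, SCAD or MCP penalty. Fix $\eta>0$. Neither of the following can hold for all large $d$, uniformly over $\Sigma_x\in\mathcal S$ and rank-one $\Theta^*$ of unit norm:

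(i) $\mathbb E\|\nabla\mathcal L_N(\Theta^*)\|_{\rm op}\le d^{-\eta}$;

(ii) $\lambda\le d^{-\eta}$, $\mathbb E\|\tilde\Gamma\|_{\rm inj}^2\le C$, and some stationary point satisfies $\mathbb E\|\tilde\Theta-\Theta^*\|_*^2\le d^{-2\eta}$.

*Proof.* Let $\Theta'$ have rank one and unit norm. We claim that either statement implies
$$\mathbb E|\langle\Theta',\nabla\mathcal L_N(\Theta^*)\rangle|\le Cd^{-\eta}.$$
This is immediate under (i).

Under (ii), put $\Delta=\tilde\Theta-\Theta^*$. If $\|\Delta\|_*<1$, the side constraint is inactive. Then $\|\nabla\mathcal L_N(\tilde\Theta)\|_{\rm op}\le\lambda$, because subgradients of the three penalties have operator norm at most $\lambda$. Consequently,
$$|\langle\Theta',\nabla\mathcal L_N(\Theta^*)\rangle|\le\lambda+\big(\|\tilde\Gamma\|_{\rm inj}+|\hat\Upsilon^\top\theta'|\big)\|\Delta\|_*.$$
This inequality holds trivially if $\|\Delta\|_*\ge1$. The Cauchy–Schwarz inequality proves the claim.

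Since $\mathbb E|\theta'^\top(\hat\Upsilon-\Sigma_x\theta^*)|\le C/\sqrt N$, we obtain
$$\mathbb E|\theta'^\top(\tilde\Gamma-\Sigma_x)\theta^*|\le C(d^{-\eta}+d^{-1/2}).$$
The law of $\tilde\Gamma$ does not depend on $\Theta^*$. Expanding any point of the nuclear unit ball in its singular value decomposition therefore shows that $\tilde\Gamma$ is accurate. This contradicts Corollary 2(i). ∎

**Remark 2.** (i) If $\sigma_w^2=a$, then $\rho=1/2$ and $\alpha^*\approx11.66$. An efficient convex surrogate then needs more than eleven observations per entry of $\Theta^*$. By Proposition 1, every stationary point of the nonconvex program is consistent, for bounded $r$ and $\omega$, once $N/d\to\infty$.

(ii) We use the model and loss of [15], but none of its bounds. Its Proposition 1(iii) states the order $\sqrt{\log d/N}$ for the gradient, where our Proposition 1 uses $\sqrt{d/N}$. The derivation there identifies the operator norm of the gradient with its largest entry.

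## 5 Conclusion

If tensor PCA is hard, the unbiased surrogate has the least dispersed spectrum at an isotropic design among all efficient surrogates of polynomial accuracy. This gives the exact negative curvature that a corrected loss must have, and the threshold $d^2/(1-\sqrt\rho)^2$ for convexity. In sparse regression the nonconvexity can be removed by a semidefinite program. In low-rank regression it is forced by the limit on running time.

Our results concern quadratic losses whose Hessian is computed from the covariates. They do not exclude surrogates whose error tends to zero more slowly than every power of $d$. The critical case $\alpha=\alpha^*$, correlated measurement noise, and the exact missing data threshold for a wide spectral range $[a,b]$ remain open.
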